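# Disentangled Cumulants Reach Every Goal, but Short Routes Need Exponentially Many Successor Features

Claude

*Autonomous unpublished manuscript*

## Abstract

An agent that can control each feature of its world separately can combine these skills to reach goals it was never trained on. Grimm et al. (2019) showed that if $k$ features with $m$ bins each are optimally independently controllable, then generalised policy improvement over $km$ policies reaches all $m^k$ goals. We determine how far this guarantee can be strengthened from reaching goals to reaching them quickly. In deterministic reversible environments, the worst-case ratio of their agent's travel time to the shortest possible time is exactly $2^k-1$. We then allow arbitrary cumulants, base policies and task weights. For prime powers $m\ge k$, the best achievable ratio is exactly $2^{k-b+1}-1$ whenever the successor feature matrix may have between about $m^b$ and $m^{b+1}/(b\log m)$ entries. Halving the ratio therefore multiplies the size of the matrix by about $m$. For every $m\ge2$, a subexponential ratio requires $m^{k-o(k)}$ entries, nearly one per goal. The lower bounds come from mazes built on error-correcting codes, in which no action changes more than one feature.

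## 1 Introduction

People often deal with a complicated goal one part at a time. This works if attending to one part never undoes another, and it needs only one skill per part. It need not be efficient. The quickest way to finish the first errand may leave us far from the second, although a slightly longer trip would have finished both.

Grimm et al. (2019) formalised this strategy for reinforcement learning (RL). Their agent describes the world by $k$ features, each divided into $m$ bins, and learns one policy per bin. The features are *optimally independently controllable* (OIC) if the optimal policy for each bin leaves the other features alone. Under this assumption, generalised policy improvement (GPI) over the $km$ policies eventually reaches any prescribed combination of bins. Their theorem does not bound the time this takes. It is natural to hope that better weights, better cumulants or a few more policies would make the agent nearly optimal.

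In this paper we show that they cannot, and we find the exact price of each improvement. We measure an agent by its *stretch*, the largest ratio of its time to a goal to the shortest possible time. Its *size* is the number of entries of its successor feature matrix. In deterministic environments where every move can be undone, we prove the following.

- The agent of Grimm et al. has worst-case stretch exactly $2^k-1$, for every $m\ge 2$ and every discount factor (Theorems 4.2 and 4.4).
- Let $m\ge k$ be a prime power and $1\le b<k$. The best worst-case stretch of any GPI agent of size at most $T$ is exactly $2^{k-b+1}-1$ whenever
$$m^b+(k-b)m\;\le\;T\;\le\;\frac{m^{b+1}}{32(b+1)\log_2 m}.$$
This is our main result (Theorem 4.6).
- For such $m$, the best stretch with the original cumulants and $n$ policies is $\Theta(2^{k-\log_m n})$, for $km\le n\le m^k$. A polynomially larger library gains only a constant factor (Corollary 4.7).
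- For every $m\ge2$, stretch $2^{o(k)}$ requires size $m^{k-o(k)}$ (Corollary 4.8).

Without reversibility, any finite guarantee requires about one entry per goal (Proposition 4.9).

**Related work** The closest work is that of Grimm et al. (2019), which builds on the successor features and GPI of Barreto et al. (2017). Alver & Precup (2022) prove that a set of independent policies maximises undiscounted return, and point out that this criterion ignores the number of steps taken. Alegre et al. (2022; 2025) construct bases that are optimal for all linear rewards, without a polynomial bound on their size. Zheng et al. (2026) and Terrés-Caballero & van Hoof (2026) give obstructions to exact transfer, for forward-backward representations and for the Boolean task algebra in stochastic environments respectively. Our lower bounds exclude even exponentially loose approximation, and they hold when the features are OIC.

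Several of our ideas come from other areas. Hierarchical plans can be exponentially longer than necessary (Bäckström & Jonsson, 1995). The doubling recurrence behind our upper bounds also governs greedy online matching (Kalyanasundaram & Pruhs, 1993). Hiding a matrix in forced routing decisions is a standard way to bound routing tables (Fraigniaud & Gavoille, 1995), and we handle real-valued tables by counting sign patterns, as in Alon et al. (1985). The new ingredient is an OIC environment in which one wrong turn costs a factor exponential in the distance of a code.

Trade-offs between size and stretch are familiar from distance oracles (Thorup & Zwick, 2005). The oracle of Chechik (2012) estimates the distance to each of $m^k$ labels within a factor $O(k)$, using $O(km)$ words per state on average. It may consult a global data structure, whereas GPI acts on the values at the current state. Our results show that this restriction has an exponential cost.

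## 2 Background

**Environments.** An environment is a finite connected undirected graph on a state set $\mathcal S$. An action either moves the agent to a neighbouring state or keeps it in place. We write $\operatorname{dist}(s,X)$ for the length of a shortest path from $s$ to a set $X$.

Let $[m]=\{0,\dots,m-1\}$, and assume $k,m\ge2$. Each state has a vector of bin indices $f(s)\in[m]^k$. The *bins* and *goal sets* are
$$B_{ij}=\{s:f_i(s)=j\},\qquad G_g=\{s:f(s)=g\}\quad(g\in[m]^k).$$
The *bin cumulants* are the $km$ indicators $\phi_{ij}(s)=\mathbf 1\{s\in B_{ij}\}$.

**Successor features and GPI.** Given cumulants $\phi(s,a)\in\mathbb R^d$ and a discount $\gamma\in(0,1)$, the successor features of a policy $\pi$ are
$$\psi^\pi(s,a)=\mathbb E_\pi\Big[\sum_{t\ge0}\gamma^t\phi(s_t,a_t)\;\Big|\;s_0=s,\ a_0=a\Big].$$
Generalised policy evaluation (GPE) computes the action values of $\pi$ for the reward $r=w^\top\phi$ as $w^\top\psi^\pi$. GPI over $\pi_1,\dots,\pi_n$ then selects an action in
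$$\arg\max_a\ \max_{1\le u\le n}\ w^\top\psi^{\pi_u}(s,a).\tag{1}$$
Let $U=\max_u V^{\pi_u}$ be the best state value in the library for the reward $r$. If $r$ depends only on the state, rule (1) picks an available next state that maximises $U$.

**Optimal independent controllability.** An optimal policy for $\phi_{ij}$ follows a shortest path to $B_{ij}$ and remains in that bin. The assumption of Grimm et al., with all bins reachable, therefore takes the following form.

> An environment is **OIC** if, for all $s,i,j$, the bin $B_{ij}$ is nonempty and some shortest path from $s$ to $B_{ij}$ keeps every $f_l$ with $l\ne i$ constant.

We let $\pi_{ij}$ take the first step of such a path outside $B_{ij}$, and stay in place inside it. This policy is optimal for $\phi_{ij}$ and never changes another feature. Running these policies one after another shows that every $G_g$ is nonempty.

## 3 Goal Reaching with GPE and GPI

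We keep the two stages of Grimm et al., but leave every design choice free. All choices may use full knowledge of the environment and unlimited computation.

**Task-free phase.** An *agent* chooses a discount, $d$ real-valued cumulants and $n$ stationary, possibly stochastic, base policies. Their successor features form a $d\times n$ matrix $\boldsymbol\Psi(s,a)$. The agent's *size* is $nd$, the number of value functions it stores.

**Transfer phase.** For each goal $g$ the agent chooses a vector $w^g\in\mathbb R^d$ and follows (1). Ties are broken by an order on the actions, which may depend on the state but not on the goal. As in Grimm et al., the resulting policy is deterministic and must work from every state.

The *feature control agent* is the one in their theorem. It uses the bin cumulants, the policies $\pi_{ij}$ and the weights $w^g_{ij}=\mathbf 1\{g_i=j\}$. We work with its exact successor features. We do not use their off-diagonal simplification, which is exact only when the first action preserves the feature concerned.

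**Stretch.** Let $\tau_g(s)\in\mathbb N\cup\{\infty\}$ be the time the agent takes to reach $G_g$ from $s$. Its stretch is
$$\max_{g}\ \max_{s\notin G_g}\ \frac{\tau_g(s)}{\operatorname{dist}(s,G_g)}.$$
For given $k$ and $m$, the best guarantee available at size $T$ is
$$\sigma(T)=\sup_{\text{OIC environments}}\ \ \inf_{\text{agents of size}\,\le T}\ \text{stretch}.$$

## 4 Theoretical Results

The intuition is as follows. Suppose the goal is initially $\Delta$ steps away. After $t$ steps it is at most $t+\Delta$ steps away, since the agent could retrace its path. Fixing one more feature therefore roughly doubles the elapsed time at worst. Fixing $b$ features together saves $b-1$ doublings and costs $m^b$ skills. We first show that GPI can realise this saving, and then that no agent does better.

**Guarantees for conjunctions of goals**

**Lemma 4.1.** *Suppose a walk from $s$ to $G_g$ splits into at most $q$ phases, and each phase lasts no longer than the distance from its first state to $G_g$. Then the walk has length at most $(2^q-1)\operatorname{dist}(s,G_g)$.*

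*Proof.* Let $\Delta=\operatorname{dist}(s,G_g)$, and let phase $p$ end at time $t_p$, with $t_0=0$. At time $t_p$ the goal is at distance at most $t_p+\Delta$. Hence $t_{p+1}\le2t_p+\Delta$, and induction gives $t_p\le(2^p-1)\Delta$. ∎

**Theorem 4.2.** *Let $1\le b<k$. The following hold in every OIC environment, however ties are broken.*

*(a) The feature control agent has stretch at most $2^k-1$, for every $\gamma$.*

*(b) Some agent with the bin cumulants and $m^b+(k-b)m$ policies has stretch at most $2^{k-b+1}-1$.*

*(c) Some agent of size $m^b+(k-b)m$ has stretch at most $2^{k-b+1}-1$.*

*Proof.* (a) Fix $g$. The reward $r(s)$ counts the indices with $f_i(s)=g_i$. Put
$$\ell(s)=\min\{\operatorname{dist}(s,B_{ig_i}):f_i(s)\ne g_i\},$$
with $\ell=\infty$ on $G_g$.

The policy $\pi_{ij}$ affects only the $i$-th term of $r$. Hence $(1-\gamma)V^{\pi_{ij}}(s)$ is at most $r(s)$ if $f_i(s)=g_i$, and at most $r(s)+\gamma^{\operatorname{dist}(s,B_{ig_i})}$ otherwise. Both bounds are attained at $j=g_i$, so
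$$(1-\gamma)U(s)=r(s)+\gamma^{\ell(s)}.\tag{2}$$
Since $r$ is an integer and $0\le\gamma^{\ell}<1$, GPI first maximises $r$ and then minimises $\ell$.

Let $s\notin G_g$, and let $i$ attain $\ell(s)$. The move of $\pi_{ig_i}$ either increases $r$, or preserves $r$ and decreases $\ell$. The same is therefore true of the move of GPI. So $r$ increases within $\ell(s)\le\operatorname{dist}(s,G_g)$ steps. It can increase at most $k$ times, and Lemma 4.1 applies.

(b) For $c\in[m]^b$, let $\mu_c(s)$ count the indices $i\le b$ with $f_i(s)\ne c_i$, and let $A_c=\{s:\mu_c(s)=0\}$. The policy $\pi_c$ steps along a shortest path to $A_c$ with probability $\mu_c(s)/b$, and otherwise stays in place. The library consists of all $\pi_c$ and all $\pi_{ij}$ with $i>b$.

Consider the expected discounted sum of the cost $\mu_c$ from a state $s$, as $\gamma\to1$.

- Under $\pi_c$, a visited state $s'\notin A_c$ is occupied for $b/\mu_c(s')$ steps on average. The cost therefore tends to $b\operatorname{dist}(s,A_c)$.
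- Under $\pi_{c'}$ with $c'\ne c$, the agent is absorbed outside $A_c$. The cost tends to infinity.
- Under $\pi_{ij}$ with $i>b$, $\mu_c$ is constant. The cost is zero on $A_c$ and tends to infinity elsewhere.

There are finitely many $s$ and $c$. We can therefore fix $\gamma$ so that the least cost in the library is always within $1/4$ of $b\operatorname{dist}(s,A_c)$, and every $\pi_{c'}$ with $c'\neq c$ always costs more than $1$.

Given $g$, let $c=(g_1,\dots,g_b)$, and let $r'$ count the indices $i>b$ with $f_i=g_i$. Use the reward
$$-\mu_c+\frac{1-\gamma}{4k}\,r',$$
which is linear in the bin cumulants. The second term adds between $0$ and $1/4$ to any value. Thus
$$-\tfrac14\le U(s)+b\operatorname{dist}(s,A_c)\le\tfrac12 .$$
States closer to $A_c$ have strictly larger $U$, so GPI follows a shortest path to $A_c$ and never leaves it. This is one phase in the sense of Lemma 4.1, because $G_g\subseteq A_c$.

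On $A_c$, the policies $\pi_{c'}$ with $c'\ne c$ have negative value, and $\pi_c$ stays in place. The computation of (2) gives $4kU=r'+\gamma^{\ell}$ there. The moves of $\pi_{ig_i}$ with $i>b$ remain in $A_c$. The argument of (a) therefore reaches the goal in at most $k-b$ further phases.

(c) Use a single policy, which always stays in place. Take as cumulants the functions $\operatorname{dist}(\cdot,A_c)$ for $c\in[m]^b$ and $\operatorname{dist}(\cdot,B_{ij})$ for $i>b$. These are the optimal costs-to-go of the corresponding reaching tasks.

Given $g$, let $X_0=A_{(g_1,\dots,g_b)}$ and $X_p=B_{b+p,\,g_{b+p}}$ for $1\le p\le k-b$. Use the reward
$$r(s)=-\sum_p3^{-p}\operatorname{dist}(s,X_p).$$
GPI then maximises the reward of the next state.

Let $p$ be the first index with $s\notin X_p$. Call a move *good* if it stays in $X_0,\dots,X_{p-1}$ and gets closer to $X_p$. A good move exists, trivially for $p=0$ and by OIC for $p>0$.

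Any move changes each distance by at most one, and the finite sum $\sum_{q>p}3^{-q}$ is less than $3^{-p}/2$. A good move therefore raises $r$ by more than $3^{-p}/2$. Any other move that stays in $X_0,\dots,X_{p-1}$ raises it by less than that. A move that leaves one of these sets lowers $r$, by the same estimate applied to the first set it leaves.

So GPI makes only good moves, and enters $X_p$ after $\operatorname{dist}(s,X_p)\le\operatorname{dist}(s,G_g)$ steps. There are at most $k-b+1$ such phases. ∎

**Tool mazes**

We now build environments in which every doubling occurs. The agent walks on a tree of *locations*. Each location $v$ has a *box*
$$P(v)=P_1(v)\times\dots\times P_k(v),\qquad 0\in P_i(v)\subseteq[m],$$
which lists the feature values that the tools at $v$ can support. Feature $i$ is *locked* at $v$ if $P_i(v)\ne[m]$.

The states are the pairs $(v,x)$ with $x\in P(v)$, and $f(v,x)=x$. There are two kinds of edge. A *walking step* joins states $(v,x)$ and $(u,x)$ at adjacent locations. A *switch* joins two states at the same location that differ in one feature. The state graph is connected, since every box contains the zero vector $\mathbf 0$.

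Fix an integer $L\ge2$ and put
$$H_t=(2^{t+1}-1)L,\qquad\text{so that}\qquad H_{t+1}-H_t=H_t+L.\tag{3}$$
A *tool maze* consists of a tree called the *lobby*, where every box is $\{\mathbf 0\}$, and one or more *wings* attached to it. The *height* of a location is its distance from the lobby. A wing is built from a chosen *first box* by three rules.

1. A corridor of length $L$ leads from the lobby to a *room* at height $H_0$, which has the first box.
2. For each room at height $H_t$ and each feature $i$ locked there, a separate corridor leads on to a room at height $H_{t+1}$. The box of the new room is obtained by replacing $P_i$ with $[m]$.
3. Locations inside a corridor have the box of the location where the corridor begins.

Boxes only grow as we move away from the lobby, and every wing ends in rooms with box $[m]^k$.

**Lemma 4.3.** *Every tool maze is OIC. Moreover, every shortest path into a bin from outside it consists of walking steps followed by one switch.*

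*Proof.* Let $s=(v,x)$ with $x_i\ne j$, and let $Y=\{u:j\in P_i(u)\}$, which is nonempty. Write $\delta$ for distance between locations. Any path from $s$ to $B_{ij}$ needs at least $\delta(v,Y)$ walking steps and one switch. Both claims follow if there is a shortest route from $v$ to $Y$ along which every box contains $x$.

This is immediate if $v\in Y$ or $x=\mathbf 0$. Otherwise $j\ne0$, and $v$ lies in a wing, at or beyond its first room. Let $R$ be the last room on the route from the lobby to $v$, possibly $v$ itself, and let $H_t$ be its height. Then $P(R)=P(v)$, so feature $i$ is locked at $R$. By rule 2 and (3), the subtree rooted at $R$ contains a room $R^+\in Y$ with $\delta(R,R^+)=H_t+L$.

We claim that every $u\in Y$ outside this subtree has $\delta(R,u)\ge H_t+L$. The lobby does not meet $Y$, so there are two cases.

- If $u$ is in another wing, its height is at least $L$. The route from $R$ passes through the lobby, so it has length at least $H_t+L$.
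- If $u$ is in the same wing, it is not an ancestor of $R$, because boxes grow and $R\notin Y$. The routes from the lobby to $R$ and to $u$ therefore part at a room $R'\notin Y$ of height $H_{t'}$ with $t'<t$. The box does not change again below height $H_{t'+1}$. Hence
$$\delta(R,u)\ge(H_t-H_{t'})+(H_{t'+1}-H_{t'})=H_t+L.$$

The route from $v$ to any such $u$ passes through $R$. So $\delta(v,u)\ge\delta(v,R)+H_t+L\ge\delta(v,R^+)$. Some nearest point of $Y$ thus lies in the subtree of $R$. The route to it stays in that subtree, where every box contains $P(R)$ and hence $x$. ∎

Intuitively, each corridor is as long as it can be without making it strictly faster to undo earlier work and look for the tool elsewhere.

We will use one more observation. A deterministic stationary policy that repeats a state before reaching its goal never reaches it. Each lobby location carries only one state. Therefore *a successful GPI trajectory never occupies a lobby location twice.*

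**Theorem 4.4.** *For every $\varepsilon>0$ there is an OIC environment in which the feature control agent has stretch at least $2^k-1-\varepsilon$, for every $\gamma$. This remains true if its weights for $g=(1,\dots,1)$ are replaced by any weights that reward $g$ more than $\mathbf 0$.*

*Proof.* The lobby has two adjacent locations $o$ and $o'$. At $o'$ attach a wing with first box $[m]^k$. At $o$ attach $k$ decoy wings. The first box of decoy $i$ has $P_i=[m]$ and $P_l=\{0\}$ for $l\ne i$. From $(o,\mathbf 0)$, the goal $g$ is at distance at most $L+k+1$.

Let $r_0$ be the reward of $\mathbf 0$, and let $\kappa=\max_{i,j}(w_{ij}-w_{i0})$, which is positive. By Lemma 4.3, every state $s$ with $f(s)=\mathbf 0$ satisfies
$$(1-\gamma)V^{\pi_{ij}}(s)=r_0+(w_{ij}-w_{i0})\,\gamma^{\operatorname{dist}(s,B_{ij})}.$$
For $j\ne0$, this distance is $L+1$ at $o$ and at $o'$, and it is $L$ after one step into decoy $i$. Hence $(1-\gamma)U$ equals $r_0+\kappa\gamma^{L+1}$ at $o$ and $o'$, and equals $r_0+\kappa\gamma^L$ one step into some decoy.

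GPI therefore enters a decoy, and if it succeeds it does so within that wing. There it must unlock $k-1$ more features, which requires reaching height $H_{k-1}=(2^k-1)L$. Taking $L$ large proves the claim. ∎

**A lower bound for all agents**

A specially designed agent could avoid these decoys. To defeat every agent, we let the route to each goal serve as a decoy for the others.

Call a set $C\subseteq[m]^k$ *$D$-separated* if, for all distinct $g,c\in C$, at least $D$ indices satisfy $g_i\notin\{0,c_i\}$. For example, a code of minimum Hamming distance $D$ that never uses the symbol $0$ is $D$-separated.

We use the following form of Warren's (1968) theorem, given by Goldberg & Jerrum (1995).

> If $M\ge\nu$, then $M$ real polynomials of degree at most $h\geq 1$ in $\nu$ variables realise at most $(8ehM/\nu)^\nu$ sign patterns in $\{-,0,+\}^M$.

**Theorem 4.5.** *Let $C$ be $D$-separated, with $D\ge1$ and $N=|C|\ge2$. For every $\varepsilon>0$ there is an OIC environment in which every agent of size at most $N/(8\log_2N)$ has stretch at least $2^{D+1}-1-\varepsilon$. The environment has $O(km)$ actions per state, and each action changes at most one feature.*

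*Proof.* We define a tool maze for each binary matrix $Z=(Z_{pc})$, indexed by $p\in\{1,\dots,N\}$ and $c\in C$.

The lobby contains a line with $N$ *forks* $o_1,\dots,o_N$, spaced $H_D$ apart. Each fork has two further neighbours. These are the roots of two complete binary trees of depth $q=\lceil\log_2N\rceil$, called its *sides* $0$ and $1$. For each $p$ and $c$, attach a wing with first box $\prod_i\{0,c_i\}$ to a leaf of its own on side $Z_{pc}$ of fork $p$. The maze is OIC by Lemma 4.3, and the claims about actions hold by construction.

Consider a goal $g\in C$ and the start state $s_p=(o_p,\mathbf 0)$. Walking to the first room of the wing for $g$ and switching the features shows that
$$\operatorname{dist}(s_p,G_g)\le L+q+k+1.$$

Suppose the agent's first action is not the step into side $Z_{pg}$. We claim that $\tau_g(s_p)\ge H_D$. If the agent stays at $o_p$ or ever returns to it, it never succeeds. If it moves along the line, it meets no wing for $H_D$ steps. If it enters the other side, it must finish in the wing of some $c\ne g$. A box in that wing contains $g$ only after at least $D$ features have been unlocked beyond the first room, and hence only at height $H_D$ or more. This proves the claim.

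Choose $L$ so large that
$$\lambda:=\frac{(2^{D+1}-1)L}{L+q+k+1}\ \ge\ 2^{D+1}-1-\varepsilon.$$
An agent with stretch below $\lambda$ must step into side $Z_{pg}$, for every $p$ and every $g\in C$.

Let $T=\lfloor N/(8\log_2N)\rfloor$. We may assume $T\ge1$, which gives $N\ge8$ and hence $24T\le N$. Call $Z$ *easy* if its maze admits an agent of size at most $T$ with stretch below $\lambda$. It remains to show that some $Z$ is not easy.

Fix the number of policies $n\le T$, and pad with zero cumulants so that $d=\lfloor T/n\rfloor$. Let $y_{p,z,u}\in\mathbb R^d$ be the successor features of policy $u$ at $s_p$, for the step into side $z$. Treat the coordinates of all $y_{p,z,u}$ and all $w^g$ with $g\in C$ as free real variables. There are $2Nnd+Nd\le3NT$ of them. Consider the quadratic polynomials
$$(w^g)^\top(y_{p,0,u}-y_{p,1,u'}),\qquad 1\le p\le N,\quad g\in C,\quad 1\le u,u'\le n.$$
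There are at most $N^2T^2$ of them, and they do not depend on $Z$.

For each $(p,g)$, their signs determine which side has the larger score in (1), or that the sides tie. One further bit per fork records which side wins a tie. An easy matrix is thus determined by $n$, a sign pattern and $N$ bits.

Pad to exactly $3NT$ variables and $N^2T^2\ge3NT$ polynomials. Warren's theorem allows at most $(16eNT/3)^{3NT}\le(15NT)^{3NT}$ patterns. Using $T2^N\le4^{NT}$ and $4\cdot15^3\le24^3$, the number of easy matrices is at most
$$T\,2^N(15NT)^{3NT}\le(24NT)^{3NT}\le N^{6NT}\le2^{3N^2/4}.$$
There are $2^{N^2}$ matrices in total, so one of them is not easy. ∎

The proof never uses the Bellman equation. The bound therefore also holds when $\boldsymbol\Psi$ is replaced by an arbitrary real table, such as a learned approximation or the table produced by the off-diagonal trick of Grimm et al.

**The exact trade-off**

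The upper and lower bounds meet when $C$ comes from a code of Reed & Solomon (1960).

**Theorem 4.6.** *Let $m\ge k$ be a prime power and let $1\le b<k$. Then*
$$\sigma(T)\le2^{k-b+1}-1\qquad\text{if }\ T\ge m^b+(k-b)m,$$
$$\sigma(T)\ge2^{k-b+1}-1\qquad\text{if }\ 1\le T\le\frac{m^{b+1}}{32(b+1)\log_2m}.$$
*In particular, $\sigma(T)=2^{k-b+1}-1$ for every $T$ between these thresholds.*

*Proof.* The first claim is Theorem 4.2(c).

For the second, identify $[m]$ with the field $\mathbb F_m$. Evaluate all polynomials of degree at most $b$ at $k$ distinct points. This gives $m^{b+1}$ words at pairwise Hamming distance at least $k-b$.

Add the same uniformly random vector to every word, which preserves distances. Each word then avoids the symbol $0$ with probability $(1-1/m)^k\ge(1-1/m)^m\ge1/4$. For some translate, the words that avoid $0$ therefore form a $(k-b)$-separated set of size $N$ with $m^{b+1}/4\le N\le m^{b+1}$. The hypothesis on $T$ gives $N\ge2$ and $T\le N/(8\log_2N)$. Apply Theorem 4.5 and let $\varepsilon\to0$. ∎

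When $m\ge64k\log_2m$, all $k-1$ ranges are nonempty. The function $\sigma$ is then a staircase. Extra capacity brings no benefit until the size approaches the next power of $m$, where the stretch roughly halves. For the original cumulants, and without this condition on $m$, we get the answer up to an absolute constant.

**Corollary 4.7.** *Let $m\ge k$ be a prime power, let $km\le n\le m^k$, and put $\alpha=\log_mn$. Every OIC environment admits an agent with the bin cumulants, at most $n$ policies and stretch at most $2^{k-\alpha+3}$. Conversely, $\sigma(kmn)\ge2^{k-\alpha-9}$.*

*Proof.* For the upper bound, use Theorem 4.2(b) with $b=\max(1,\lfloor\alpha\rfloor-1)$, which exceeds $\alpha-2$. If $b=1$, it needs $km\le n$ policies. If $b\ge2$, it needs at most $m^b+m^2\le m^{b+1}\le n$.

For the lower bound, let $b=\lceil\alpha\rceil+8$. If $b\ge k$, the claimed bound is below $1$. Otherwise $32(b+1)\log_2m\le m^7$ and $kmn\le m^{\alpha+2}\le m^{b+1}/m^7$. Theorem 4.6 then gives $\sigma(kmn)\ge2^{k-b}\ge2^{k-\alpha-9}$. ∎

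The exponential barrier does not depend on having many bins.

**Corollary 4.8.** *For every $\eta\in(0,1)$ there are $\beta>0$ and $k_0$ such that $\sigma(m^{(1-\eta)k})\ge2^{\beta k}$ for all $m\ge2$ and $k\ge k_0$.*

*Proof.* Suppose $g$ and $c$ have equally many zeros. Then the indices with $g_i=0\ne c_i$ are as numerous as those with $c_i=0\ne g_i$. So at least half of the indices where they differ satisfy $g_i\notin\{0,c_i\}$. Hence a code of minimum distance $2D-1$ whose words have equally many zeros is $D$-separated.

Let $h_2$ be the binary entropy function. Choose $\beta\in(0,1/4)$ with $h_2(2\beta)+2\beta\le\eta/2$, and put $D=\lceil\beta k\rceil$. A Hamming ball of radius $2D-2\le2\beta k$ contains at most $2^{h_2(2\beta)k}m^{2\beta k}\le m^{\eta k/2}$ words. Greedy selection gives a code of distance at least $2D-1$ with at least $m^{(1-\eta/2)k}$ words.

Keep the words with the most common number of zeros. This leaves a $D$-separated set of size $N\ge m^{(1-\eta/2)k}/(k+1)$. For large $k$, uniformly in $m\ge2$,
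$$\frac{N}{8\log_2N}\ge\frac{m^{(1-\eta/2)k}}{8k(k+1)\log_2m}\ge m^{(1-\eta)k}.$$
Theorem 4.5 gives $\sigma(m^{(1-\eta)k})\ge2^{D+1}-1\ge2^{\beta k}$. ∎

**Irreversible environments**

Grimm et al. do not assume reversibility. Imposing it only strengthens our lower bounds. The next result shows that our upper bounds fail without it.

**Proposition 4.9.** *For every $\Lambda>0$ there is a directed OIC environment, with every goal reachable from every state, in which every agent of size at most $m^k/(8k(k+1)\log_2m)$ has stretch at least $\Lambda$.*

*Proof.* Modify tool mazes by making the step into the first room of each wing one-way, and by setting $H_t=L+tK$ for an integer $K\geq 1$. A room with box $[m]^k$ remains reachable from everywhere.

In the proof of Lemma 4.3 we now have $\delta(R,R^+)=K$. Other wings are unreachable from $R$, and the same-wing case gives $\delta(R,u)\ge(H_t-H_{t'})+K\ge K$. So the maze is still OIC.

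Let $C$ be a largest class of words with equally many zeros. It has at least $m^k/(k+1)$ elements, and it is $1$-separated by the first step in the proof of Corollary 4.8. The proof of Theorem 4.5 now applies with $D=1$ and $\lambda=(L+K)/(L+q+k+1)$. Take $K$ large. ∎

## 5 Conclusions

Optimal independent controllability lets a small library reach every goal, but it does not let a small library reach them quickly. In reversible environments, the agent of Grimm et al. loses a factor of exactly $2^k-1$ in the worst case. For prime powers $m\ge k$ this is within a constant factor of the best GPI agent of polynomial size, and each halving of the loss multiplies the required size by about $m$.

Some cases remain open. For a fixed number of bins, we have shown that the stretch is exponential but have not determined the exponent. Our lower bounds concern deterministic GPI with one weight vector per goal. They do not cover random tie-breaking, memory, search at decision time or state-dependent weights. Finally, the features of a tool maze do not record the agent's location. The OIC assumption permits this, so a substantially better guarantee for GPI will need a further assumption, such as one on the part of the state that the features leave out.

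## References

L. N. Alegre, A. L. C. Bazzan and B. C. da Silva. Optimistic linear support and successor features as a basis for optimal policy transfer. *ICML*, 2022.

L. N. Alegre, A. L. C. Bazzan, A. Barreto and B. C. da Silva. Constructing an optimal behavior basis for the option keyboard. *NeurIPS*, 2025.

N. Alon, P. Frankl and V. Rödl. Geometrical realization of set systems and probabilistic communication complexity. *FOCS*, 1985.

S. Alver and D. Precup. Constructing a good behavior basis for transfer using generalized policy updates. *ICLR*, 2022.

C. Bäckström and P. Jonsson. Planning with abstraction hierarchies can be exponentially less efficient. *IJCAI*, 1995.

A. Barreto, W. Dabney, R. Munos, J. Hunt, T. Schaul, H. van Hasselt and D. Silver. Successor features for transfer in reinforcement learning. *NeurIPS*, 2017.

S. Chechik. Improved distance oracles and spanners for vertex-labeled graphs. *ESA*, 2012.

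P. Fraigniaud and C. Gavoille. Memory requirement for universal routing schemes. *PODC*, 1995.

P. W. Goldberg and M. R. Jerrum. Bounding the Vapnik–Chervonenkis dimension of concept classes parameterized by real numbers. *Machine Learning*, 18, 1995.

C. Grimm, I. Higgins, A. Barreto, D. Teplyashin, M. Wulfmeier, T. Hertweck, R. Hadsell and S. Singh. Disentangled cumulants help successor representations transfer to new tasks. arXiv:1911.10866, 2019.

B. Kalyanasundaram and K. Pruhs. Online weighted matching. *Journal of Algorithms*, 14, 1993.

I. S. Reed and G. Solomon. Polynomial codes over certain finite fields. *Journal of the SIAM*, 8, 1960.

E. Terrés-Caballero and H. van Hoof. A goal-set characterization of task composition in the Boolean task algebra. arXiv:2606.04053, 2026.

M. Thorup and U. Zwick. Approximate distance oracles. *Journal of the ACM*, 52, 2005.

H. E. Warren. Lower bounds for approximation by nonlinear manifolds. *Transactions of the AMS*, 133, 1968.

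C. Zheng, R. K. Jayanth and B. Eysenbach. Can we really learn one representation to optimize all rewards? arXiv:2602.11399, 2026.
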